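# Learning Feedback from Feedforward: A Stability Dichotomy for LQR Tracking and Its Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods for Linear Quadratic Regulator (LQR) tracking perturb both the feedback and the feedforward part of a policy. We ask whether it suffices to experiment with the feedforward alone: add a test signal of fixed shape, find its best amplitude as a function of the initial state, and fold that function into the feedback. We prove a dichotomy, decided by an explicit positivity condition on the shape. If the condition fails, a single update destabilizes some plant. If it holds, every update is stable and the iteration converges globally, at an exactly determined worst-case rate that depends on neither the plant nor the target. A constant offset passes the test, and its rate is the discount factor $\gamma$. This gives an algorithm without a step size whose sample complexity is logarithmic in both the accuracy and the conditioning. In contrast, an offset held for between $2$ and about $\frac{2}{1-\gamma}\log\frac1{1-\gamma}$ steps fails the test.

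## 1 Introduction

The LQR problem is a standard setting in which to study model-free policy optimization [1, 2]. Ren, Zhong and Li [3] considered its tracking version, in which a state $x_t\in\mathbb R^n$ is steered toward a target $x^*$ by inputs $u_t\in\mathbb R^k$:

$$
\begin{aligned}
\min\quad & J:=\mathbb E\sum_{t=0}^\infty\gamma^t\Big((x_t-x^*)^\top Q(x_t-x^*)+u_t^\top Ru_t\Big)\\
\text{s.t.}\quad & x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim N(0,\Sigma).
\end{aligned}\tag{1}
$$

Here $0<\gamma<1$. The optimal policy has the form $u_t=Kx_t+\tilde Kx^*$. They proved that random perturbations of $(K,\tilde K)$ find an $\epsilon$-optimal policy in $\tilde O(nk/\epsilon)$ steps with probability $3/4$.

In that analysis the feedforward term is an extra set of parameters to learn. However, the two parts of the policy behave very differently under perturbation. Changing $K$ can destroy stability, and the cost is non-convex in $K$. Changing the feedforward cannot affect stability, and the cost is exactly quadratic in it. This suggests a question: *can the optimal feedback be learned by experimenting only with the feedforward?*

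There is a natural way to try. Keep the policy fixed and add a test signal $s_th$ to the input, where $(s_t)$ is a scalar waveform and $h\in\mathbb R^k$. The best amplitude $h$ is an affine function of the initial state. Add this function to the policy, and repeat. The difficulty is that $h$ was optimized as a one-time choice, whereas the new policy chooses it again at every step. It is therefore unclear whether the new policy is even stable.

### 1.1 Our contributions

First, we give a necessary and sufficient condition on the waveform for the update to preserve stability on every plant. We call such waveforms *admissible*.

Second, we show that admissibility alone forces the cost to be non-increasing from every initial state, and forces global convergence. We determine the worst-case asymptotic rate of each admissible waveform (Theorem 1).

Third, we give explicit constants for the constant waveform, which for $x^*\neq0$ amounts to perturbing $\tilde K$ only (Theorem 2). With probability one, the optimality gap shrinks by a factor $\epsilon$ after

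$$O\Big(k(n+k)\,\frac{n\Lambda+\log(1/\epsilon)}{1-\gamma}\Big)$$

cost evaluations. Here $\Lambda$ is a log-determinant measuring the suboptimality of the initial gain, and the hidden constant is absolute. To our knowledge, this is the first guarantee for zeroth-order LQR tracking that is uniform in the target and only logarithmic in the conditioning of the plant.

Finally, we find the asymptotically sharp threshold on how long a finite offset must be held (Corollary 2). For the value $\gamma=0.9$ used in [3], a hold of one step, or of at least $111$ steps, is safe on every plant. Every hold of $2$ to $83$ steps destabilizes some plant.

### 1.2 Related work

First, our work belongs to the literature on LQR learning from cost evaluations. For a zero target, $\tilde O(1/\epsilon)$ evaluations suffice with two-point estimates [2], with one-point estimates [4], and with high probability [5]. Two-point random search attains logarithmic dependence on $1/\epsilon$ [6]. For tracking, Kang and You [7] obtain linear convergence from recorded trajectories. These bounds scale with plant-dependent smoothness and gradient dominance constants, which do not appear in ours.

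Second, our update is a receding-horizon rule with one basis function. The impulse waveform gives classical policy iteration [8]. Constant offsets are used in command governors [9], and re-selecting the best of a family of policies at each state is known as policy switching [10]. It is well known that a *shift-invariant* basis gives stability and cost improvement [11, 12]. For one basis function this covers exactly the geometric waveforms, and we do not claim those two properties as new for them. The shift argument is known to fail for blocked inputs [13], which also appear in reinforcement learning as action persistence [14]. We know of no earlier exact criterion, nor of rates for the repeated update beyond the impulse case.

Our proofs borrow three ideas. The Toeplitz form of a pre-stabilized cost is standard in predictive control [15]. Proving stability through a positive real part goes back at least to Wilson's spectral factorization method [16]. The splitting in Lemma 4 is the one behind the bound of a system's gain by twice the sum of its Hankel singular values [17, 18].

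### 1.3 Notations

We write $\beta:=\sqrt\gamma$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\dagger$ is the conjugate transpose. Integrals are over the unit circle $\mathbb T$, and $dz,dw$ denote arc length normalized to mass one.

For $F(z)=\sum_iF_iz^i$ on $\mathbb T$, let $[F]_{\ge l}:=\sum_{i\ge l}F_iz^i$. We use the norms $\|F\|_\infty:=\sup_{\mathbb T}\|F\|$ and $\|F\|_W:=\sum_i\|F_i\|$. The latter is submultiplicative and dominates the former. A square-summable sequence $(v_t)_{t\ge0}$ is identified with $\sum_tv_tz^t$ in the Hardy space $\mathcal H^2$. We write $\langle v,y\rangle:=\int v^\dagger y$ and $\|v\|_2^2:=\langle v,v\rangle$.

## 2 Problem Setup

A policy $\pi=(K,g)$ applies $u_t=Kx_t+g$, where $g$ plays the role of $\tilde Kx^*$. As in [3], it is *stable* if $\beta(A+BK)$ has spectral radius below one. We keep the assumptions of [3].

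**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** A stable initial policy $\pi_0=(K_0,g_0)$ is given.

**Assumption 3.** The matrices $Q$, $R$ and $\Sigma$ are positive definite.

An *instance* is a problem and an initial policy satisfying these assumptions. Let $V_\pi(x)$ be the cost of $\pi$ from $x_0=x$, and let $V^{\rm opt}(x)$ be the least cost over all input sequences. The optimality gap is $\Delta_\pi(x):=V_\pi(x)-V^{\rm opt}(x)$. The quadratic parts of $V_\pi$ and $V^{\rm opt}$ have matrices $P_K\succeq P^{\rm opt}\succeq Q$, which do not depend on $g$ or $x^*$.

A *waveform* is a bounded real sequence $(s_t)_{t\geq0}$ with $s_0=1$. For stable $\pi$, let $V_\pi(x;h)$ be the cost of $u_t=Kx_t+g+s_th$ from $x_0=x$. An experiment reveals its initial state and this exact total cost, and nothing else. The cost is a quadratic polynomial in $(x,h)$:

$$V_\pi(x;h)=V_\pi(x)+2h^\top(Dx+q)+h^\top Hh.\tag{2}$$

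The matrices $D$ and $H\succeq R$ do not depend on $g$ or $x^*$. Adding the minimizing $h$ to the policy gives the *fold* $\pi^+=(K^+,g^+)$ of $\pi$:

$$K^+:=K+L,\qquad L:=-H^{-1}D,\qquad g^+:=g-H^{-1}q.\tag{3}$$

Our criterion is stated in terms of $\phi(z):=\sum_t\beta^ts_tz^t$, which is holomorphic for $|z|<1/\beta$. If $\phi$ has no zero in the closed unit disc, we put $\psi:=1/\phi$ and

$$\kappa(z,w):=\phi(w)-\frac{w}{\phi(z)}\cdot\frac{\phi(z)-\phi(w)}{z-w},\qquad \omega(z,w):=2\operatorname{Re}\kappa(z,w)-1.\tag{4}$$

The function $\kappa$ is holomorphic near the closed bidisc, and $\kappa(0,w)=\kappa(z,0)=1$. By the mean value property,

$$\int\omega(z,w)\,dz=\int\omega(z,w)\,dw=1.\tag{5}$$

**Definition 1.** A waveform is *admissible* if $\phi$ has no zero in the closed unit disc and $\omega\ge0$ on $\mathbb T\times\mathbb T$.

A geometric waveform $s_t=\alpha^t$ with $|\alpha|\le1$ has $\kappa\equiv1$, so it is admissible. This includes the *impulse* ($\alpha=0$) and the *step* ($\alpha=1$). By continuity, all sufficiently small bounded perturbations of these waveforms are admissible too.

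## 3 Optimization landscape of feedforward tuning

Fix a stable policy $\pi$ and an initial state $x_0$. Any input sequence can be written as $u_t=Kx_t+g+\beta^{-t}v_t$, and we call $v$ its *offset sequence*. Define

$$\hat A:=\beta(A+BK),\qquad \hat A_+:=\beta(A+BK^+),\qquad \hat B:=\beta B,$$

$$X(z):=z(I-z\hat A)^{-1}\hat B,\qquad f:=X^\dagger QX+(I+KX)^\dagger R(I+KX).$$

The matrix function $f$ is real-analytic on $\mathbb T$. It is positive definite there, because $Xa=0$ and $(I+KX)a=0$ force $a=0$.

**Lemma 1 (Cost of an offset sequence).** *An input sequence has finite cost exactly when $v\in\mathcal H^2$. There is $c\in\mathcal H^2$ with real coefficients such that this cost equals*

$$\mathcal J(v)=V_\pi(x_0)+2\langle c,v\rangle+\langle v,fv\rangle.\tag{6}$$

*In particular, $V^{\rm opt}(x_0)=\inf_v\mathcal J(v)$ and $H=\int|\phi|^2f$.*

*Proof.* Let $\xi_t$ be $\beta^t$ times the deviation of $x_t$ from the trajectory of $\pi$. Then $\xi_0=0$ and $\xi_{t+1}=\hat A\xi_t+\hat Bv_t$. So the scaled state and input deviations are $Xv$ and $(I+KX)v$, and Parseval's identity gives (6) for $v\in\mathcal H^2$. Conversely, since $Q,R\succ0$, finite cost makes $\beta^tx_t$ and $\beta^tu_t$ square-summable, and hence also $v$. Finally, $V_\pi(x_0;h)=\mathcal J(\phi h)$. ∎

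We next describe the fold in these terms. Define

$$M:=H+[\bar\phi f]_{\ge1},\qquad G(z):=I+zL(I-z\hat A_+)^{-1}\hat B.\tag{7}$$

Since $\bar\phi f$ is real-analytic on $\mathbb T$, the function $M$ is holomorphic near the closed disc.

**Lemma 2 (Offsets generated by the fold).** *Let $v$ be the offset sequence of $\pi^+$ from $x_0$. As formal power series,*

$$Mv=-[\bar\phi c]_{\ge0},\qquad MG=H.\tag{8}$$

*Proof.* Let $v_{<t}:=\sum_{i<t}v_iz^i$. The cost $\mathcal J(v_{<t}+z^t\phi y)$ equals the cost incurred before time $t$ plus $\gamma^tV_\pi(x_t;\beta^{-t}y)$. By (3), it is minimized at $y=v_t$. Setting its gradient to zero gives

$$Hv_t+\sum_{i<t}(\bar\phi f)_{t-i}\,v_i+(\bar\phi c)_t=0,$$

which is the first identity.

For the second, take $x^*=x_0=0$ and $g=0$, so that $c=0$. Apply an arbitrary offset $v_0=a$, and follow $\pi^+$ afterwards. Then $v=Ga$. The displayed equation holds for $t\ge1$, while $(Mv)_0=Ha$. ∎

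**Proposition 1 (Stability and improvement).** *Suppose the waveform is admissible. Then $\pi^+$ is stable, and its offset sequence satisfies*

$$V_\pi(x_0)-V_{\pi^+}(x_0)=\langle v,\Omega v\rangle\ge0,\qquad \Omega(w):=|\psi(w)|^2\int\omega(z,w)|\phi(z)|^2f(z)\,dz.\tag{9}$$

*In particular, $P_{K^+}\preceq P_K$.*

*Proof.* Summing a geometric series in (7) gives, for $|w|<1$,

$$M(w)=\int\Big(1+\frac{w}{\phi(z)(z-w)}\Big)|\phi(z)|^2f(z)\,dz.$$

By (4), $\phi(w)$ times the bracket equals $\kappa(z,w)+w/(z-w)$. Hence, for $|z|=1$, $|w|\le1$ and $w\ne z$,

$$2\operatorname{Re}\Big[\phi(w)\Big(1+\frac{w}{\phi(z)(z-w)}\Big)\Big]=\omega(z,w)+\frac{1-|w|^2}{|z-w|^2}.\tag{10}$$

The last term is the Poisson kernel. Integrate (10) against $|\phi|^2f$ and let $w$ approach $\mathbb T$. This yields $\phi M+(\phi M)^\dagger=|\phi|^2(f+\Omega)$ on $\mathbb T$. With $E:=\bar\psi M$, the identity reads

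$$E+E^\dagger=f+\Omega.\tag{11}$$

Admissibility gives $\Omega\succeq0$. So the Hermitian part of $\phi M$ is positive definite on $\mathbb T$, and by the minimum principle on the closed disc. Thus $M^{-1}$ is bounded and holomorphic in the disc, and (8) shows that $v\in\mathcal H^2$. Therefore $\pi^+$ has finite cost from every state. Taking $x^*=0$ and $g=0$, and using $Q\succ0$, we conclude that $K^+$ is stable.

Since $\bar\psi$ has no positive frequencies, $[\bar\psi[\bar\phi c]_{\ge0}]_{\ge0}=c$. So (8) gives $c=-[Ev]_{\ge0}$. By (6) and (11),

$$\mathcal J(0)-\mathcal J(v)=2\langle Ev,v\rangle-\langle v,fv\rangle=\langle v,\Omega v\rangle.\qquad∎$$

The next result takes the place of gradient dominance. It holds state by state, and its constant does not involve the target.

**Proposition 2 (Contraction of the gap).** *Suppose the waveform is admissible. Let $S:=I-f^{1/2}E^{-1}f^{1/2}$ and $\theta:=\|S\|_\infty$. Then $\theta\le1$, and $\Delta_{\pi^+}(x_0)\le\theta^2\Delta_\pi(x_0)$ for every $x_0$.*

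*Proof.* Expanding $S^\dagger S$ and using (11) gives

$$I-S^\dagger S=f^{1/2}(E^{-1})^\dagger\,\Omega\,E^{-1}f^{1/2}\succeq0,\tag{12}$$

so $\theta\le1$. Put $e:=f^{-1/2}Ev$, so that $Se=f^{-1/2}(E-f)v$. By (9) and (12),

$$\Delta_\pi(x_0)-\Delta_{\pi^+}(x_0)=\|e\|_2^2-\|Se\|_2^2.$$

Using $c=-[Ev]_{\ge0}$, and taking suprema over real square-summable sequences $y$, we also have

$$\Delta_{\pi^+}(x_0)=\sup_y\big(\mathcal J(v)-\mathcal J(v+y)\big)=\sup_y\big(2\langle(E-f)v,y\rangle-\langle y,fy\rangle\big)\le\|Se\|_2^2.$$

Since $(1-\theta^2)\|Se\|_2^2\le\theta^2(\|e\|_2^2-\|Se\|_2^2)$, we get $(1-\theta^2)\Delta_{\pi^+}\le\theta^2(\Delta_\pi-\Delta_{\pi^+})$. This rearranges to the claim. ∎

We now prove the converse of Proposition 1. Two lightly damped modes suffice to expose any failure of admissibility.

**Proposition 3 (Loss of stability).** *Suppose the waveform is not admissible. Then there is an instance with $n=4$ and $k=2$ in which the fold of the initial policy is unstable.*

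*Proof.* We construct a plant with state in $\mathbb C^2$ and input in $\mathbb C$. Identifying $\mathbb C$ with $\mathbb R^2$ preserves costs, minimizers, controllability and spectral radii.

Take distinct $z_1,z_2\in\mathbb T$ with $\phi(z_i)\ne0$, and weights $\tau_1=1-\tau$, $\tau_2=\tau$ with $0<\tau<1$. For $0<\lambda<1$, set

$$\beta A=\lambda\operatorname{diag}(\bar z_1,\bar z_2),\qquad \beta B=(1,1)^\top,\qquad Q=\operatorname{diag}\big(\tau_i/|\phi(z_i)|^2\big),\qquad R=1,$$

with $K=0$, $g=0$ and $x^*=0$. This plant is controllable and the policy is stable.

In an experiment from $x=(x^{(1)},x^{(2)})$, the $i$th coordinate of $\beta^tx_t$ has generating function $(x^{(i)}+z\phi(z)h)/(1-\lambda\bar z_iz)$. The function $(1-\lambda^2)/|1-\lambda\bar z_iz|^2$ is a Poisson kernel concentrating at $z_i$. So as $\lambda\uparrow1$,

$$(1-\lambda^2)V_\pi(x;h)\longrightarrow\sum_i\frac{\tau_i}{|\phi(z_i)|^2}\,\big|x^{(i)}+z_i\phi(z_i)h\big|^2.$$

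The limit is strictly convex in $h$, so $L$ converges to the row vector with entries $-\tau_i\bar z_i/\phi(z_i)$. Thus $\hat A_+$ converges to a matrix $A_\infty$. The matrix determinant lemma gives

$$\det(I-wA_\infty)=(1-w\bar z_1)(1-w\bar z_2)F_\tau(w),\qquad F_\tau(w):=1+\sum_i\frac{\tau_iw}{\phi(z_i)(z_i-w)}.$$

If $F_\tau$ has a zero in the open unit disc, then $A_\infty$ has an eigenvalue of modulus above one, and so does $\hat A_+$ for $\lambda$ near $1$. We produce such a zero in each of two cases.

*Case 1: $\phi$ has a zero in the closed disc.* Then $\min_{\mathbb T}\operatorname{Re}\phi\le0$. The zeros of $\phi$ are isolated, so we can choose $z_1$ with $\phi(z_1)\ne0$ and $\operatorname{Re}\phi(z_1)<1/2$. The function $F_0$ vanishes at $z_1\phi(z_1)/(\phi(z_1)-1)$, which lies in the open disc. For any allowed $z_2$, this zero persists for small $\tau>0$.

*Case 2: $\phi$ has no such zero, and $\omega(z_1,z_2)<0$ for some $z_1,z_2\in\mathbb T$.* By continuity we may take $z_1\ne z_2$. Put $\zeta:=\phi(z_2)F_0(z_2)$. The algebraic identity (10) gives $2\operatorname{Re}\zeta=\omega(z_1,z_2)<0$. Now

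$$(z_2-w)F_\tau(w)=(z_2-w)\big(\tau+(1-\tau)F_0(w)\big)+\frac{\tau w}{\phi(z_2)}.$$

At $\tau=0$ the right side has a simple zero at $z_2$. By the implicit function theorem, it moves to $w(\tau)=z_2(1+\tau/\zeta)+O(\tau^2)$. Since $\operatorname{Re}(1/\zeta)<0$, this point lies in the open disc for small $\tau>0$. ∎

## 4 Algorithm design

### 4.1 Background on recovering the fold from costs

Gradient estimators that perturb $K$ need a small smoothing radius to control bias and preserve stability. Neither issue arises here, because (2) is exact for all $h$. Two experiments from a common initial state give

$$V_\pi(x;h)-V_\pi(x;0)=2h^\top(Dx+q)+h^\top Hh.\tag{13}$$

This is one linear equation in the $d_2:=k(n+1)+k(k+1)/2$ free entries of $(D,q,H)$.

If initial states cannot be repeated, we instead fit the whole polynomial (2). It has $d_1:=\binom{n+k+2}{2}$ coefficients, and each experiment gives one equation.

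In either case we draw as many independent Gaussian pairs $(x,h)$ as there are unknowns. The monomials involved are linearly independent, so the determinant of the linear system is a nonzero polynomial in the samples. Hence the system determines $(D,q,H)$ with probability one.

### 4.2 Proposed algorithm: feedforward folding

> **Algorithm 1: Feedforward folding**
>
> 1. Given: a waveform, a stable policy $\pi_0$, and an iteration number $T$.
> 2. For $j=0,\dots,T-1$:
> 3. &emsp; Draw $x^i\sim N(0,\Sigma)$ and $h^i\sim N(0,I_k)$ independently, for $i=1,\dots,d_2$.
> 4. &emsp; Measure $V_{\pi_j}(x^i;h^i)-V_{\pi_j}(x^i;0)$, and solve (13) for $(D,q,H)$.
> 5. &emsp; Set $K_{j+1}\leftarrow K_j-H^{-1}D$ and $g_{j+1}\leftarrow g_j-H^{-1}q$.
> 6. Return $\pi_T=(K_T,g_T)$.

- *Experiments (Lines 3 and 4).* All experiments in an iteration use the same gain $K_j$. For the step waveform and $x^*\ne0$, an experiment replaces $\tilde K$ by $\tilde K+h(x^*)^\top/\|x^*\|^2$. It is therefore a query to the cost oracle of [3].
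- *One-point variant (Line 4).* The $d_2$ pairs can be replaced by $d_1$ single experiments from independent initial states. The iterates are the same.
- *Update (Line 5).* With probability one, $\pi_{j+1}$ is exactly the fold of $\pi_j$. All statements below refer to this event.

## 5 Main results

### 5.1 Convergence of Algorithm 1

**Preliminaries.** Write $\Delta_j:=\Delta_{\pi_j}$, and define

$$\Lambda:=\log\frac{\det P_{K_0}}{\det P^{\rm opt}},\qquad m:=\int|\phi|^2=\sum_t\gamma^ts_t^2,\qquad r_\phi:=\max_{z\in\mathbb T}\Big|1-\frac{\phi(z)}m\Big|.$$

The number $\Lambda\ge0$ does not depend on $x^*$, $g_0$, $\Sigma$ or the choice of coordinates.

**Theorem 1 (Dichotomy for feedforward folding).** *Fix $\gamma$ and a waveform.*

*(a) If the waveform is not admissible, there is an instance on which $\pi_1$ is unstable.*

*(b) If it is admissible, then $r_\phi<1$. On every instance, all iterates are stable and $V_{\pi_{j+1}}\le V_{\pi_j}$ pointwise. There is a constant $C_\phi$, depending only on $\phi$, such that for all $T\ge1$ and all $x$,*

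$$\Delta_T(x)\le\Big(r_\phi+C_\phi\sqrt{n\Lambda/T}\Big)^{2T}\Delta_0(x).$$

*(c) The rate in (b) is exact. For every $T$ and every $\Lambda_0>0$, the supremum of $\Delta_T(x)/\Delta_0(x)$ over states and instances with $n=k=2$ and $\Lambda\le\Lambda_0$ is at least $r_\phi^{2T}$.*

For the step, $1-\phi(z)/m=\beta(\beta-z)/(1-\beta z)$, which has modulus $\beta$ on $\mathbb T$. So its worst-case rate is $r_\phi^2=\gamma$. In this case we have explicit constants.

**Theorem 2 (Constant offsets).** *For the step waveform, on every instance and for all $T\ge1$ and all $x$,*

$$\Delta_T(x)\le\Big(\sqrt\gamma+\sqrt{\frac{5(1-\gamma)n\Lambda}T}+\frac{10n\Lambda}T\Big)^{2T}\Delta_0(x).$$

**Corollary 1 (Sample complexity).** *Let $0<\epsilon<1$, and run Algorithm 1 with the step waveform for*

$$T=\Big\lceil\frac{60n\Lambda+2\log(1/\epsilon)}{1-\gamma}\Big\rceil$$

*iterations. With probability one, every experiment uses a stable policy, and*

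$$J(\pi_T)-J^{\rm opt}\le\epsilon\,\big(J(\pi_0)-J^{\rm opt}\big).$$

*The algorithm uses $2d_2T$ cost evaluations, or $d_1T$ in its one-point variant.*

*Proof.* Put $y=n\Lambda/T$. We have $\sqrt\gamma\le1-(1-\gamma)/2$ and $\sqrt{5(1-\gamma)y}\le(1-\gamma)/4+5y$. So the factor in Theorem 2 is at most $\exp(30n\Lambda-(1-\gamma)T/2)\le\epsilon$. Now take the expectation over $x$. ∎

Our last result concerns the *pulse of length $N$*, for which $s_t=1$ when $t<N$ and $s_t=0$ afterwards. Its proof is in Appendix C.

**Corollary 2 (Holding time).** *The pulse of length $1$ is admissible. The pulse of length $2$ is admissible exactly when $\gamma\le1/4$. In general, the pulse of length $N$ is*

- *not admissible if $(N-1)\beta^N>1$;*
- *admissible if $\big(2N+1+\frac6{1-\beta}\big)\beta^N\le1$.*

*Consequently, let $N_\gamma:=\frac2{1-\gamma}\log\frac1{1-\gamma}$ and fix $0<\epsilon<1$. For $\gamma$ close enough to $1$, no pulse with $2\le N\le(1-\epsilon)N_\gamma$ is admissible, and every pulse with $N\ge(1+\epsilon)N_\gamma$ is.*

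We make three comments on these results.

**Dependence on the target and the plant.** The gradient dominance constant obtained in [3] depends on $x^*$, and tends to zero as a nonzero target approaches the origin. Our contraction factors do not involve $x^*$. Apart from its dimension, the plant enters only through $\Lambda$. Since $J(\pi_0)\ge\operatorname{tr}(P_{K_0}\Sigma)$ and $P^{\rm opt}\succeq Q$,

$$\Lambda\le n\log\frac{J(\pi_0)}{\sigma_{\min}(Q)\,\sigma_{\min}(\Sigma)}.$$

**No intermediate behavior.** One might expect some waveforms to preserve stability on all plants but sometimes raise the cost, cycle, or stall at a suboptimal policy. Theorem 1 rules all of this out.

**The information model.** As in [3], costs are exact and only the initial state is random. Our regression also reads the initial state, which is observable in [3] but is not used by its estimator. Corollary 1 should be compared with other methods based on total costs, since sufficiently rich trajectory data would identify a noise-free plant directly.

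### 5.2 Proof of Theorems 1 and 2

Part (a) of Theorem 1 is Proposition 3, and part (c) is proved in Appendix B. For the rest, assume the waveform is admissible. Stability and monotonicity follow from Proposition 1.

To see that $r_\phi<1$, note that the derivation of (11) also applies to the scalar function $f\equiv1$, for which $M\equiv m$. Together with (5), it gives

$$2m\operatorname{Re}\phi(w)-|\phi(w)|^2=\int\omega(z,w)|\phi(z)|^2dz\ge\min_{\mathbb T}|\phi|^2>0.$$

This says that $|1-\phi(w)/m|<1$ on $\mathbb T$.

The proof of the rates has three steps.

1. Show that if a fold barely lowers $\log\det P_K$, then $G$ is close to the identity.
2. Deduce that the contraction factor $\theta$ is then close to $r_\phi$.
3. Use the fact that the total decrease of $\log\det P_K$ is at most $\Lambda$.

Consider a single fold, and write

$$P:=P_K,\qquad P_+:=P_{K^+},\qquad \delta:=\log\det P-\log\det P_+\ge0.$$

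A linear change of input coordinates commutes with the fold and leaves all value functions unchanged. We may therefore assume that $H=I$. Then $G=M^{-1}$ and $E^{-1}=\bar\phi G$.

**Lemma 3 (Lower bound on $\Omega$).** *There are $\delta_0,\sigma>0$, depending only on $\phi$, such that $\delta\le\delta_0$ implies $\Omega\succeq\sigma I$ on $\mathbb T$.*

This is immediate from (9) when $\omega$ is strictly positive. Appendix A proves it in general.

**Lemma 4 (Small progress forces $G\approx I$).** *Let $p(z)=1-\alpha z$ with $\alpha$ real. Suppose that $\Omega\succeq\sigma|p|^2I$ and $G^\dagger fG\preceq\Gamma I$ on $\mathbb T$, where $\sigma,\Gamma>0$. Then*

$$\|p\,(G-I)\|_W^2\le4n\Gamma(e^\delta-1)/\sigma.$$

*Proof.* None of these quantities depends on $x^*$ or $g$, so set both to zero. Let $O_i$ be the coefficients of $p(z)L(I-z\hat A_+)^{-1}$. They satisfy $O_{i+1}=O_i\hat A_+$ for $i\ge1$.

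The offset sequence of $\pi^+$ is $L(I-z\hat A_+)^{-1}x_0$. So (9) gives $\sigma\sum_iO_i^\top O_i\preceq P-P_+$. The eigenvalues $\lambda_l$ of $P_+^{-1}P$ are at least one, which implies $\sum_l(\lambda_l-1)\le\prod_l\lambda_l-1=e^\delta-1$. Hence

$$\sum_i\|O_iP_+^{-1/2}\|_F^2\le(e^\delta-1)/\sigma.\tag{14}$$

Next, start from $x_0=0$, follow $\pi^+$, and add extra inputs $\beta^{-i}y_i$ at times $i<t$. The offset sequence relative to $\pi$ is $Gy$, so the total cost is $\langle Gy,fGy\rangle\le\Gamma\|y\|_2^2$. The part of this cost incurred from time $t$ onward is

$$\Big\|P_+^{1/2}\sum_{i<t}\hat A_+^{\,t-1-i}\hat By_i\Big\|^2.$$

Thus the matrix $P_+^{1/2}[\hat B,\hat A_+\hat B,\dots,\hat A_+^{\,t-1}\hat B]$ has norm at most $\sqrt\Gamma$. It has $n$ rows, so letting $t\to\infty$ gives

$$\sum_i\|P_+^{1/2}\hat A_+^{\,i}\hat B\|_F^2\le n\Gamma.\tag{15}$$

Finally, $\|p(G-I)\|_W=\sum_i\|O_i\hat B\|$. Split the sum into even and odd terms, using

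$$O_{2i}\hat B=O_i\hat A_+^{\,i}\hat B,\qquad O_{2i+1}\hat B=O_{i+1}\hat A_+^{\,i}\hat B.$$

By Cauchy–Schwarz, (14) and (15), each half is at most $\sqrt{n\Gamma(e^\delta-1)/\sigma}$. ∎

**Lemma 5 (Per-iteration contraction).** *We have $\theta\le r_\phi+C_\phi\sqrt{n\delta}$, where $C_\phi$ depends only on $\phi$. For the step waveform,*

$$\theta\le\beta+\sqrt{5(1-\gamma)n\delta}+10n\delta.$$

*Proof.* **General waveforms.** Implied constants depend only on $\phi$. Since $\theta\le1$, it suffices to treat the case in which $n\delta$ is below a small constant depending on $\phi$.

Put $\eta:=\|G-I\|_W$, which is finite because $\pi^+$ is stable. By (11),

$$G^\dagger fG\preceq G^\dagger(E+E^\dagger)G=\bar\psi G^\dagger+\psi G\preceq2\|\psi\|_\infty(1+\eta)I.$$

Lemma 3, and Lemma 4 with $p=1$, give $\eta^2=O(n\delta(1+\eta))$. Therefore $\eta=O(\sqrt{n\delta})$, and we may assume $\eta\le1/2$. A Neumann series then gives $\|M-I\|_W\le2\eta$.

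Write $f=\bar\psi\cdot\bar\phi f$. As $\bar\psi$ has no positive frequencies, $[f]_{\ge1}=[\bar\psi(M-I)]_{\ge1}$. Since $f$ is Hermitian, it is uniformly within $O(\eta)$ of its mean $f_0$. Moreover, $I=\int|\phi|^2f=mf_0+O(\eta)$. So $f=I/m+O(\eta)$ uniformly on $\mathbb T$, and

$$S=I-\bar\phi f-\bar\phi f^{1/2}(G-I)f^{1/2}=(1-\bar\phi/m)I+O(\eta).$$

This proves the first bound.

**The step.** Here $\psi=1-\beta z$ and $\omega\equiv1$, so $\Omega=|\psi|^2I$. Then (11) reads $f=\bar\psi M+\psi M^\dagger-|\psi|^2I$. With $Z:=I-\psi G$, this gives

$$GfG^\dagger=I-ZZ^\dagger,\qquad G^\dagger fG=I-Z^\dagger Z.$$

By (12), $I-S^\dagger S=f^{1/2}G^\dagger Gf^{1/2}$, which has the same eigenvalues as $GfG^\dagger$. Hence $\theta=\|Z\|_\infty$.

Now $Z=\beta zI-\psi(G-I)$. Putting $\eta:=\|\psi(G-I)\|_W$, we obtain

$$\theta\le\beta+\eta,\qquad G^\dagger fG\preceq(1-\gamma+2\eta)I.$$

Lemma 4 with $p=\psi$ and $\sigma=1$ gives $\eta^2\le\nu(1-\gamma+2\eta)$, where $\nu:=4n(e^\delta-1)$. Solving this quadratic inequality, we get $\eta\le\sqrt{(1-\gamma)\nu}+2\nu$. If $\delta\le1/10$, then $\nu\le5n\delta$ and the claim follows. If $\delta>1/10$, it follows from $\theta\le1$. ∎

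*Proof of Theorems 1(b) and 2.* Let $\delta_j$ and $\theta_j$ be the quantities above at iteration $j$. The $\delta_j$ telescope and $P_{K_T}\succeq P^{\rm opt}$, so $\sum_{j<T}\delta_j\le\Lambda$. By Proposition 2 and the arithmetic–geometric mean inequality,

$$\Delta_T(x)\le\Big(\prod_{j<T}\theta_j\Big)^2\Delta_0(x)\le\Big(\frac1T\sum_{j<T}\theta_j\Big)^{2T}\Delta_0(x).$$

Both bounds in Lemma 5 are concave and increasing in $\delta$. By Jensen's inequality, the average of the $\theta_j$ is at most the corresponding bound evaluated at $\delta=\Lambda/T$. ∎

## 6 Numerical results

The failure of short holds can be seen in an example that can be checked by hand. Take $\gamma=0.9$, $A=-1.05$, $B=Q=R=1$ and $K_0=0$. Stability means $|A+BK|<1/\beta\approx1.054$, so $K_0$ is stable, with $P_{K_0}\approx129.03$. Summing geometric series in (2) gives the following rounded values for one fold.

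| Holding time | $H$ | $D$ | $A+BK_1$ | Stable |
|---|---|---|---|---|
| $1$ | $117.13$ | $-121.94$ | $-0.009$ | yes |
| $2$ | $3.061$ | $-6.706$ | $1.141$ | no |
| $\infty$ | $42.84$ | $-62.69$ | $0.413$ | yes |

The two inputs of the length-two pulse nearly cancel on this oscillating mode, so the best amplitude is large. The folded policy reapplies that large amplitude at every step and overshoots.

## 7 Conclusion and future work

We showed that the optimal tracking policy can be learned without perturbing the feedback gain in any experiment. We also identified exactly which test signals achieve this on every plant, and at what rate. Several questions remain: (1) whether the transient term $n\Lambda$ is optimal, since only the asymptotic rate is shown to be sharp; (2) the exact criterion for single-input plants, since Proposition 3 uses two inputs; (3) guarantees under process noise and truncated cost evaluations.

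## References

[1] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[2] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," arXiv:1812.08305.

[3] Z. Ren, A. Zhong, N. Li, "LQR with tracking: A zeroth-order approach and its global convergence," arXiv:2011.01815.

[4] A. Neshaei Moghaddam, A. Olshevsky, B. Gharesifard, "Sample complexity of the linear quadratic regulator: A reinforcement learning lens," arXiv:2404.10851.

[5] Y. Li, C. Xie, "(Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator," arXiv:2609.19712.

[6] H. Mohammadi, M. Soltanolkotabi, M. Jovanović, "On the linear convergence of random search for discrete-time LQR," IEEE Control Systems Letters, 2021.

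[7] S. Kang, K. You, "Direct data-driven linear quadratic tracking via policy optimization," arXiv:2605.15563.

[8] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," IEEE Transactions on Automatic Control, 1971.

[9] A. Bemporad, A. Casavola, E. Mosca, "Nonlinear control of constrained linear systems via predictive reference management," IEEE Transactions on Automatic Control, 1997.

[10] H. S. Chang, R. Givan, E. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," Discrete Event Dynamic Systems, 2004.

[11] G. Valencia-Palomo, J. A. Rossiter, C. N. Jones, et al., "Alternative parameterisations for predictive control: How and why?" American Control Conference, 2011.

[12] M. Muehlebach, R. D'Andrea, "A method for reducing the complexity of model predictive control in robotics applications," arXiv:1903.07648.

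[13] R. Cagienard, P. Grieder, E. Kerrigan, M. Morari, "Move blocking strategies in receding horizon control," Journal of Process Control, 2007.

[14] A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni, M. Restelli, "Control frequency adaptation via action persistence in batch reinforcement learning," arXiv:2002.06836.

[15] I. McInerney, E. Kerrigan, G. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572.

[16] G. Wilson, "Factorization of the covariance generating function of a pure moving average process," SIAM Journal on Numerical Analysis, 1969.

[17] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," International Journal of Control, 1984.

[18] S. Boyd, J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," Systems & Control Letters, 1987.

## Appendix A. Proof of Lemma 3: lower bound on $\Omega$

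Recall that $H=I$. The kernel $\omega$ may have zeros, so we must show that $f$ cannot concentrate near them when $\delta$ is small.

**Step 1: a scalar inequality.** We claim that for each $i\ge0$ there is $C_i$, depending only on $i$ and $\phi$, such that

$$|y_i|^2\le C_i\int\omega(z,w)|\psi(w)|^2|y(w)|^2dw\qquad\text{for all }z\in\mathbb T,\ y\in\mathcal H^2.\tag{16}$$

On $\mathbb T^2$ we have $\omega(z,w)=\kappa(z,w)+\kappa(1/z,1/w)-1$, which extends holomorphically to a neighborhood of $\mathbb T^2$. By (5), $\omega(z,\cdot)$ is not identically zero for any $z\in\mathbb T$. So near each point of $\mathbb T^2$, the Weierstrass preparation theorem writes $\omega$ as a nonvanishing function times a monic polynomial in $w$.

The negative part of $\log|w-\zeta|$ has an integral over $\mathbb T$ that is bounded uniformly in $\zeta\in\mathbb C$. A finite cover of $\mathbb T^2$ therefore gives

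$$\inf_{z\in\mathbb T}\int\log\omega(z,w)\,dw>-\infty.$$

Let $a_z$ be the outer function with $|a_z|^2=\omega(z,\cdot)|\psi|^2$ on $\mathbb T$. Uniformly in $z$, it is bounded above, and $|a_z(0)|=\exp\int\log|a_z|$ is bounded below. So each Taylor coefficient of $1/a_z$ is bounded uniformly in $z$. Writing $y=(1/a_z)(a_zy)$ and applying Cauchy–Schwarz to the $i$th coefficient proves (16).

**Step 2: each coefficient of $M-I$ is small.** Apply (16) to each coordinate of $w\mapsto|\phi(z)|f(z)^{1/2}v(w)$, and integrate over $z$. Since $\int|\phi|^2f=I$, we get $\|v_i\|^2\le C_i\langle v,\Omega v\rangle$.

Take $x^*=0$, $g=0$ and $x_0=\hat Ba$, where $a$ is a real unit vector. The offsets of $\pi^+$ are then $v_i=G_{i+1}a$. We use two bounds:

- $P-P_+\preceq\delta P$, because every eigenvalue of $P^{-1}P_+$ lies in $[e^{-\delta},1]$.
- $\hat B^\top P\hat B\preceq R+\hat B^\top P\hat B=\int f\preceq\|\psi\|_\infty^2I$. The equality is (6) for a single offset applied at time zero from the origin.

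By (9), it follows that

$$\|G_{i+1}a\|^2\le C_i\,a^\top\hat B^\top(P-P_+)\hat Ba\le C_i\|\psi\|_\infty^2\,\delta.$$

Since $M=G^{-1}$, each $M_i$ with $i\ge1$ is a polynomial in $G_1,\dots,G_i$ without constant term. Hence $\|M_i\|\to0$ as $\delta\to0$, uniformly over all instances of all dimensions.

**Step 3: compactness.** Suppose the lemma fails. Then there is a sequence of instances, complex unit vectors $a$ and points $w\in\mathbb T$, along which $\delta\to0$ and $a^\dagger\Omega(w)a\to0$.

The measures $d\mu=|\phi|^2a^\dagger fa\,dz$ are probability measures on $\mathbb T$. Pass to a subsequence along which $\mu\to\mu_\infty$ weakly and $w\to w_\infty$. Then

$$\int\omega(z,w_\infty)\,d\mu_\infty(z)=0.\tag{17}$$

For $i\ge1$ we have $\int\bar z^i\psi\,d\mu=a^\dagger M_ia\to0$, so $\int\bar z^i\psi\,d\mu_\infty=0$. Expanding $\bar\psi$ in powers of $\bar z$ gives $\int\bar z^i|\psi|^2d\mu_\infty=0$ for all $i\ge1$. The positive measure $|\psi|^2\mu_\infty$ is therefore a multiple of arc length, which means that $d\mu_\infty=|\phi|^2dz/m$.

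By (5) and $\omega\ge0$, the left side of (17) is then at least $\min_{\mathbb T}|\phi|^2/m>0$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 1(c): sharpness of the rate

We again identify $\mathbb C$ with $\mathbb R^2$. Take a complex scalar plant with $\beta A=a$, where $|a|<1$. Let $Q=R=1$, $x^*=0$, $g_0=0$ and $K_0\ne0$.

First suppose $B=0$. The input then does not affect the state, and the best amplitude minimizes $\sum_t|Ka^tx+\beta^ts_th|^2$. So $h=-K\phi(a)x/m$, and

$$K^+=\big(1-\phi(a)/m\big)K,\qquad \Delta_\pi(x)=\frac{|K|^2|x|^2}{1-|a|^2},\qquad\Lambda=2\log(1+|K_0|^2).$$

Hence $\Delta_T(x)/\Delta_0(x)=|1-\phi(a)/m|^{2T}$ for $x\ne0$. Choose $K_0$ so small that $\Lambda<\Lambda_0$.

Any $B\ne0$ makes the plant controllable. For fixed $a$ and $T$, the first $T$ iterates and their costs are continuous at $B=0$. So is $P^{\rm opt}$, the positive solution of $P=1+|a|^2P/(1+\gamma|B|^2P)$. The supremum in (c) is therefore at least $|1-\phi(a)/m|^{2T}$. Letting $a$ tend to a point of $\mathbb T$ at which $r_\phi$ is attained completes the proof. ∎

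## Appendix C. Proof of Corollary 2: holding time

Put $a=\beta z$ and $b=\beta w$. For the pulse of length $N$, we have $\phi(z)=(1-a^N)/(1-a)$, which has no zero in the closed disc. Substituting in (4) gives

$$\kappa(z,w)-1=\frac b{1-b}\Big(\frac{(1-a)\,U}{1-a^N}-b^{N-1}\Big),\qquad U:=\frac{a^N-b^N}{a-b}.\tag{18}$$

**Short pulses.** For $N=1$, the right side of (18) is zero. For $N=2$ it equals $ab/(1+a)$, whose least real part on $\mathbb T^2$ is $-\beta^2/(1-\beta)$. This is at least $-1/2$ exactly when $\beta\le1/2$.

**Necessary condition.** By (18), $\kappa(z,z)=1+(N-1)\beta^Nz^N+O(z^{N+1})$. So $\omega(z,z)$ has mean one and $N$th Fourier coefficient $(N-1)\beta^N$. If $\omega\ge0$, this coefficient is at most one.

**Sufficient condition.** We have $(1-a)U=(1-b)U-(a^N-b^N)$, and $|U|\le N\beta^{N-1}$ on $\mathbb T^2$. So (18) gives

$$|\kappa-1|\le\frac{\beta^N}{1-\beta^N}\Big(N+\frac3{1-\beta}\Big).$$

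The stated sufficient condition makes this at most $1/2$, and then $\omega\ge0$.

**The threshold.** The function $(N-1)\beta^N$ is log-concave in $N$, so it exceeds one between any two values of $N$ at which it does. The function $(2N+1+6/(1-\beta))\beta^N$ is decreasing in $N$.

As $\gamma\uparrow1$, the first function tends to $2$ at $N=3$. At $N=(1\mp\epsilon)N_\gamma$ we have $\beta^N=(1-\gamma)^{1\mp\epsilon+o(1)}$. So the first function tends to infinity at $(1-\epsilon)N_\gamma$, and the second tends to zero at $(1+\epsilon)N_\gamma$. Together with the case $N=2$, this proves the asymptotic statement.

For $\gamma=0.9$, the first function exceeds one at $N=3$ and at $N=83$, and the second is below one at $N=111$. This gives the ranges quoted in Section 1.1. ∎
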